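# Estimating Pair-Specific Network Effects beyond the Logit: Two-Sided Markets without Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoshino and Pancs (2026) prove that contrastive divergence, run with sufficiently many steps, consistently estimates pair-specific network effects when agents' shocks are logistic. We remove the logistic assumption. Suppose that the shocks have known positive continuous densities, which may differ across agents, and that the revision protocol is known. Then one step suffices for $\sqrt T$-consistency from $T$ independent snapshots, for all effects that are symmetric within pairs. Under uniform bounds on payoffs, shock distributions, and relative revision rates, the estimator needs only polynomially many observations and iterations. Suppose instead that shocks and payoffs are unknown and that agents are called upon one at a time, uniformly at random. Then snapshots identify every agent's entire stochastic best response in almost every market if and only if some side has at least three agents. At each such market size, a least-squares estimator converges at the rate $\sqrt T$ in almost every market.

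**Keywords:** two-sided markets, contrastive divergence, stochastic best response, nonparametric identification

**JEL Classification Numbers:** C14, C45, C57, D85

## 1 Introduction

A platform that links clients to freelancers would like to know how much each pair gains from meeting. What it has is a record of who was online when. Hoshino and Pancs (2026), henceforth HP, show that such a record can be enough. In their model, $n_1$ agents on one side and $n_2$ on the other revise their participation decisions by noisy best response. With logistic noise, the long-run distribution of participation is a restricted Boltzmann machine whose weights are the network effects. HP's main result, their Proposition 2, is that contrastive divergence (CD) estimates these effects consistently for some number $m$ of simulated steps. Their Remark 2 gives the rate $\sqrt{T/\log T}$.

That argument needs all shocks to be logistic with a common scale. If shocks are normal, or if one agent is more erratic than another, the equilibrium is in general no longer the Boltzmann machine defined by the payoffs. An agent's probability of joining when called upon then differs from the probability of seeing him online given who else is online. A platform that ignores this can rank its pairs in the wrong order (Section 4).

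We show that estimation from snapshots does not need the Boltzmann machine. Our first results keep HP's payoffs and all of their revision protocols, and give each agent any known shock distribution with a positive continuous density. The platform must also know one weight per agent, determined by the protocol. The weights are all equal under random scanning and under blocked sampling, the two protocols that HP single out.

In this model, CD with $m=1$ is $\sqrt T$-consistent and asymptotically normal at every interior parameter value (Proposition 2). Suppose further that each agent's total payoff exposure is bounded, the shock distributions are uniformly regular, and revision rates are comparable. Write $n=n_1+n_2$. Then the total mean squared error of the estimated effects is $O(n_1n_2/T)$ once $T$ exceeds a multiple of $n\log n$ (Proposition 3). The bound makes no assumption on how fast play converges to equilibrium.

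Our remaining results drop all functional forms and assume random scanning. Each agent's response may be any function of who is present on the other side. Almost every such market is identified if some side has at least three agents, and none is identified otherwise (Proposition 4). A single least-squares estimator is $\sqrt T$-consistent in every identified market and in every market of HP's model (Proposition 5). Here market size is fixed, and we claim no polynomial sample size.

With additive payoffs and unknown shocks, responses reveal only how each agent ranks the profiles of the other side. For independent uniformly distributed effects, this ranking determines his effects up to scale and an exponentially small error, with high probability (Proposition 6).

### Related Literature

CD is due to Hinton (2002). HP rely on Jiang, Wu, Jin and Wong (2018) and on Glaser, Huang and Gretton (2024), who also obtain the rate $\sqrt T$ for online CD. Both papers treat exponential families and sufficiently long chains.

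Under logistic shocks, one-step CD follows the gradient of Besag's (1975) pseudo-likelihood (Hyvärinen, 2006; Asuncion, Liu, Ihler and Smyth, 2010). The logistic case of our Proposition 2 is therefore essentially known. In that case, Vuffray, Misra, Lokhov and Chertkov (2016) and Klivans and Meka (2017) also give entrywise guarantees from $O(\log n)$ observations, which we do not. Their estimators treat each agent separately and require his choice probabilities to be conditional probabilities of the data. Our contribution concerns markets in which this fails.

Deriving moment conditions from stationarity goes back at least to Hansen and Scheinkman (1995) and Baddeley (2000). The concave objective in Section 5 is a sum of the matching losses of Auer, Herbster and Warmuth (1996). Blume (2003) studies non-logistic noise as a question of equilibrium selection.

The work closest to Section 6 is Dettmer, Nguyen and Berg (2016) and Dettmer and Berg (2018), who fit asymmetric logit dynamics to snapshots. The first paper uses mean-field expansions and simulations. The second compares the empirical distribution with its image under the dynamics, as we do, and assumes that the best fit is unique. Lorch, Krause and Schölkopf (2024) fit diffusions in a similar way.

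For continuous-state processes, Recke and Hansen (2026) identify linear drifts under non-Gaussian noise. Schwank and Drton (2026a) identify nonparametric drifts on a known acyclic graph, and Schwank and Drton (2026b) study feedback cycles. In our model actions are binary, and every cross-side pair may influence each other. To verify a rank condition, we borrow the zero-noise limit that Cueto, Morton and Sturmfels (2010) use to study the dimension of restricted Boltzmann machines.

## 2 The Model

A participation profile is $z=(x,y)$, where $x\in\{0,1\}^{n_1}$ describes side 1 and $y\in\{0,1\}^{n_2}$ describes side 2. We index side 1 by $i$, side 2 by $j$, and either side by $a$. For a function $g$ of the profile, let
$$\partial_ag(z)=g(1,z_{-a})-g(0,z_{-a}).$$

When called upon, agent $i$ joins with probability $s_i(y)\in(0,1)$, and agent $j$ joins with probability $s_j(x)\in(0,1)$. The list $s$ of these probabilities is the **response table**. It has $N=n_12^{n_2}+n_22^{n_1}$ entries.

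In an **additive market**, the table comes from HP's payoffs. Let $\theta=(b,W)$ collect the standalone benefits $b\in\mathbb R^n$ and the network effects $W\in\mathbb R^{n_1\times n_2}$. The gains from joining are
$$h_i^\theta=b_i+\sum_jW_{ij}y_j,\qquad h_j^\theta=b_j+\sum_iW_{ij}x_i .$$
Agent $a$ joins if $h_a^\theta$ exceeds a fresh, independent shock. The shock has a distribution function $F_a$ with a positive continuous density $f_a$, so $s_a=F_a(h_a^\theta)$. A **logit market** is an additive market in which every $F_a$ is standard logistic. This is HP's model with the scale of noise set to one.

Let $\phi(z)\in\{0,1\}^d$, with $d=n+n_1n_2$, list the actions $z_a$ and the products $x_iy_j$. Then $h_a^\theta=\theta^\top\partial_a\phi$. A function is **biaffine** if it is affine in $x$ for each $y$ and affine in $y$ for each $x$. Equivalently, it is a constant plus a linear combination of the entries of $\phi$.

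## 3 Equilibrium

We use HP's class of revision protocols. At each step, an irreducible two-state Markov chain selects a side. The chain stays on side $k$ with probability $p_k<1$ and spends a fraction $\pi_k$ of the steps there. A subset of the selected side is then drawn from a fixed distribution, and it contains agent $a$ with probability $r_a>0$. Its members revise independently according to $s$.

**Random scanning** calls upon one of the $n$ agents uniformly at random. **Blocked sampling** alternates between the sides and calls upon everyone on the selected side.

The profile and the side that moved last form an irreducible finite Markov chain.

**Definition 1.** The **stochastic best-response equilibrium** $\mu$ is the distribution of the profile under the stationary law of this chain.

The equilibrium is unique and has full support. The data $z(1),\dots,z(T)$ are independent draws from $\mu$, so snapshots are timed without regard to which side has just moved. We write $\mathbb E$ for expectations and $\hat{\mathbb E}$ for sample averages.

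In a logit market, $\mu(z)\propto\exp(\theta^\top\phi(z))$ under every protocol (HP, Proposition 1). We have no such formula for other markets, and we replace it by an identity. For an agent $a$ on side $k$, define
$$q_a=\frac{r_a}{1-p_k+p_kr_a},\qquad \omega_a\propto\frac{q_a}{1-\pi_kq_a},\qquad\max_a\omega_a=1. \tag{1}$$
Here $q_a$ is the probability that $a$ revises during an uninterrupted run of steps on his side. The ratio $q_a/(1-\pi_kq_a)$ equals $n/(n_1n_2)$ under random scanning and $2$ under blocked sampling. In both cases, every $\omega_a$ equals one.

**Proposition 1** (Balance)**.** *For every response table, every protocol, and every biaffine $g$,*
$$\sum_a\omega_a\,\mathbb E\big[(z_a-s_a)\,\partial_ag\big]=0. \tag{2}$$

For $g=x_iy_j$, the identity reads
$$\omega_i\,\mathbb E[(x_i-s_i)y_j]+\omega_j\,\mathbb E[(y_j-s_j)x_i]=0. \tag{3}$$
An agent's residual may be correlated with his partner's action, but the two correlations within a pair offset each other.

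In a large market, estimation also requires that participation vary in every direction. The next bound does not deteriorate with $n$.

**Lemma 1.** *Suppose that $s_a(1-s_a)\ge\kappa$ everywhere, that $\max_aq_a\le\rho\min_aq_a$, and that the matrix $\Gamma_{aa'}=\max_z|\partial_{a'}s_a(z)|$ has spectral norm at most $L$. Then, for all $u\in\mathbb R^{n_1}$,*
$$\operatorname{Var}(u^\top x)\ge\frac{\kappa\,\|u\|^2}{16\rho(1+L)}.$$
*The same bound holds on side 2.*

The proofs of all numbered results are in Appendix A.

## 4 What Is Special about the Logit: An Interlude

Consider one agent on each side, and let $\ell_a=\log(F_a/(1-F_a))$. Suppose that either term in (3) vanishes. Then both do. Since (2) also gives $\mathbb E[z_a-s_a]=0$, both agents' choice probabilities are conditional probabilities of $\mu$. Computing the odds ratio of $\mu$ in two ways yields
$$\ell_i(b_i+W)-\ell_i(b_i)=\ell_j(b_j+W)-\ell_j(b_j).$$
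This equality holds for all $(b,W)$ only if $\ell_i$ and $\ell_j$ are affine with the same slope, that is, only if the shocks are logistic with a common scale. For other shocks, regressing one agent's action on the other's is in general inconsistent, even with the correct link function.

Wrongly assuming logistic shocks is also costly. Let shocks be standard normal, and let the market consist of separate pairs. In a given pair, both agents have the standalone benefit $b$ and the effect $W>0$. The response table is that of a logit market in which this pair's effect is $\ell(b+W)-\ell(b)$. Any estimator that is consistent for logit markets reports this number. For normal shocks, $\ell'(h)\to\infty$ as $h\to-\infty$. A pair with a tiny benefit and a high participation cost can thus appear arbitrarily more valuable than a pair with a large benefit.

## 5 Learning When the Shock Distributions Are Known

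### 5.1 Contrastive Divergence

In this section the market is additive, and the platform knows each $F_a$ and $\omega_a$. As in HP, $\theta$ lies in the interior of a known compact convex set $\Theta$.

Start from any $\theta^{[1]}\in\Theta$. At iteration $k$, move each observation $z(t)$ by one simulated step. A fair coin selects a side. Each agent $a$ on that side independently revises with probability $\omega_a$, as if the parameter were $\theta^{[k]}$. Call the result $z'(t)$, and set
$$\theta^{[k+1]}=\Pi_\Theta\Big(\theta^{[k]}+\frac1{\sqrt k}\cdot\frac1T\sum_{t=1}^T\big[\phi(z(t))-\phi(z'(t))\big]\Big),$$
where $\Pi_\Theta$ is Euclidean projection. The **CD-1 estimator** is
$$\hat\theta=(\hat b,\hat W)=\frac1K\sum_{k=1}^K\theta^{[k]},\qquad\text{for any }K\ge(n+T)^3 .$$
With equal weights, the simulated step is a blocked-sampling step, even if the data come from random scanning.

**Proposition 2** (Consistency beyond the Logit)**.** *In every additive market and under every protocol, the CD-1 estimator is consistent. Moreover, $\sqrt T(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,H^{-1}VH^{-1})$, where*
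$$H=\mathbb E\sum_a\omega_af_a(h_a^\theta)\,\partial_a\phi\,\partial_a\phi^\top,\qquad V=\operatorname{Var}\Big(\sum_a\omega_a(z_a-s_a)\partial_a\phi\Big).$$

In a logit market the equilibrium does not depend on the protocol, so equal weights are always valid. Proposition 2 therefore covers HP's model without asking the platform to know anything more.

The proof rests on the fact that $\phi$ is affine in the actions of the side that moves. Because of this, the expected CD direction at a guess $\vartheta$ is $\frac12\nabla\hat{\mathcal L}(\vartheta)$, where
$$\hat{\mathcal L}(\vartheta)=\hat{\mathbb E}\sum_a\omega_a\Big[z_ah_a^\vartheta-\int_0^{h_a^\vartheta}F_a(v)\,dv\Big]. \tag{4}$$
This function is concave for all shock distributions. By Proposition 1, its gradient has mean zero at the true parameter. The individual agents' terms in (4) need not have this property, but their sum does.

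### 5.2 Tractability in Large Markets

Let
$$Q(\Delta)=\mathbb E\sum_a(h_a^\Delta)^2 ,$$
where the expectation is over a fresh profile. Thus $Q(\hat\theta-\theta)$ is the total squared error in the estimated gains from joining.

**Proposition 3** (Finite-Sample Bounds)**.** *Suppose that, for positive numbers $B$, $\kappa$, and $\rho$:*

- *throughout $\Theta$, the absolute values of each agent's standalone benefit and network effects sum to at most $B$;*
- *on $[-B,B]$, we have $\kappa\le f_a\le1/\kappa$ and $F_a(1-F_a)\ge\kappa$ for all $a$;*
- *$\max_aq_a\le\rho\min_aq_a$ and $\min_a\omega_a\ge1/\rho$.*

*Then there is a constant $C$, depending only on $(B,\kappa,\rho)$, such that*
$$\mathbb E\|\hat W-W\|_F^2\le Cn\sqrt{\frac{\log n}{T}}\quad\text{for all }T,$$
$$\mathbb E\|\hat W-W\|_F^2\le C\,\frac{n_1n_2}{T}\quad\text{for }T\ge Cn\log n .$$
*The same bounds hold for $\mathbb E\,Q(\hat\theta-\theta)$.*

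Random scanning and blocked sampling satisfy the third condition with $\rho=2$. The bound $B$ need not be small. Each iteration costs $O(Tn_1n_2)$ operations and one projection.

By the first bound, a sample of order $\log n$ makes the average error per agent small. The second bound has the best possible order for regular estimators. Indeed, in a logit market with $W=0$, the Cramér–Rao bound for each $W_{ij}$ is $1/(T\operatorname{Var}x_i\operatorname{Var}y_j)\ge16/T$.

## 6 Learning When Shocks and Payoffs Are Unknown

In this section the protocol is random scanning, and the table $s\in(0,1)^N$ is unrestricted. Partners may value each other differently, an agent may regard two partners as substitutes, and his shocks may depend on who is present on the other side.

### 6.1 Identification

Call a table **identified** if no other table has the same equilibrium.

**Proposition 4** (Exact Size Thresholds)**.** *Under random scanning:*

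*(i) If $\max\{n_1,n_2\}\ge3$, then all tables outside a Lebesgue-null set are identified. Otherwise, no table is identified.*

*(ii) If $\max\{n_1,n_2\}\ge4$ or $\{n_1,n_2\}=\{1,3\}$, then, for almost every $(b,W)$, the logit market is identified among all tables. At every other size, no logit market is.*

The condition in (i) is equivalent to $N\le2^n-1$. So identification is generic whenever there are no more unknowns than free probabilities. Part (ii) concerns HP's own markets. With four agents on some side, their data almost never admit a second explanation, whatever its shocks and payoffs.

The proof exploits a linearity. Let $P_s$ be the transition matrix of one random-scanning step. For a distribution $\nu$, let $\nu_{-a}$ be the marginal of $z_{-a}$. Then
$$n(\nu P_s-\nu)(z)=\sum_a(2z_a-1)\big[\nu_{-a}(z_{-a})\,s_a(z)-\nu(1,z_{-a})\big]. \tag{5}$$
For fixed $\nu$, the right-hand side is affine in $s$.

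Two-sidedness is essential. If $s_a$ could depend on all other agents, the conditional probabilities of $\mu$ would always make (5) vanish at $\nu=\mu$.

### 6.2 Estimation

Let $\hat\mu$ be the empirical distribution. As in CD-1, we contrast the data with their image after one step. Now, however, we minimize the size of the contrast:
$$\hat s\in\arg\min_{s'\in\mathbb R^N}\ \|\hat\mu-\hat\mu P_{s'}\|^2+\frac1{\sqrt T}\,\hat{\mathbb E}\sum_a(z_a-s'_a)^2 . \tag{6}$$
Only the entries of $s'$ at observed profiles appear in (6), and we set the others to $\frac12$. The problem is a strictly convex least-squares problem in at most $nT$ unknowns. Its first term involves only profiles that differ from some observation in at most one action.

**Proposition 5** (Nonparametric Consistency)**.** *Fix a market under random scanning. If its table is identified, or if it is a logit market, then $\hat s-s=O_p(T^{-1/2})$.*

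The second term in (6) breaks ties. When a logit market is one of several explanations of the data, that term selects it. The estimator is thus consistent in every market that HP's Proposition 2 covers.

### 6.3 From Responses to Network Effects

Suppose that $s_i(y)=F_i(b_i+w^\top y)$, with $F_i$ unknown, and that the values $w^\top y$ are distinct. Suppose the same of every other agent. As the shock distributions vary, the table ranges over an open subset of $(0,1)^N$. Hence, if some side has three agents or more, Propositions 4 and 5 apply for almost every choice of the values that the distributions take at the relevant points.

The table reveals how $w^\top y$ ranks the profiles $y$. It reveals nothing else about $w$, since any vector with the same ranking fits under some other $F_i$. Such partial identification is familiar from binary response with discrete regressors (Manski, 1988). With probability tending to one, $\hat s_i$ ranks the profiles correctly. In a large market with typical effects, little ambiguity then remains.

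**Proposition 6** (Size of the Identified Set)**.** *There are absolute constants $c,C>0$ with the following property. Let $w_1,\dots,w_k$ be independent and uniform on $[-1,1]$. With probability at least $1-Ce^{-ck}$, every $w'$ that ranks $\{0,1\}^k$ as $w$ does satisfies*
$$\inf_{\alpha>0}\|\alpha w'-w\|_\infty\le Ce^{-ck}.$$

## 7 Extensions

### 7.1 Same-Side Externalities

Proposition 2 extends to HP's general binary-action games with symmetric effects under random scanning. Let $\phi$ list all actions and all pairwise products, and let the simulated step be a random-scanning step. Stationarity gives (2), with equal weights, for every $g$. The expected CD direction is $\nabla\hat{\mathcal L}/n$. The proof in Appendix A.3 then applies with $1/n$ in place of $1/2$.

### 7.2 Asymmetric Network Effects

HP allow agent $a$'s interaction benefits to be scaled by a known bargaining weight $\lambda_a>0$, provided his noise is proportional to $\lambda_a$. That proviso can be dropped. Replace $F_a(h)$ by $F_a(\lambda_ah)$ and $b_a$ by $b_a/\lambda_a$, and apply Proposition 2.

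HP leave aside benefits that differ arbitrarily within pairs. Suppose that shocks are logistic, the protocol is random scanning, and the market has one of the sizes that give identification in Proposition 4(ii). Markets with unrestricted pairs $(W_{ij},W_{ji})$ form a connected analytic family that contains the logit markets. By Step 1 of Appendix A.5, almost all of them are identified. Their effects are differences of log odds of table entries, so Proposition 5 estimates them at the rate $\sqrt T$.

We leave three questions open: unknown protocols outside the logit, simultaneous revisions in Section 6, and polynomial sample sizes when shocks are unknown.

## A Appendix: Omitted Proofs

### A.1 Proof of Proposition 1

Let $\mu_k$ be the stationary distribution of the profile given that side $k$ has just moved, so that $\mu=\pi_1\mu_1+\pi_2\mu_2$. Let $P_k$ be the transition matrix of a step on side $k$. Because $\pi_2(1-p_2)=\pi_1(1-p_1)$, stationarity gives
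$$\mu_1=\big(p_1\mu_1+(1-p_1)\mu_2\big)P_1,$$
and likewise for side 2. Therefore
$$\mu_1=\mu_2R_1,\qquad\mu_2=\mu_1R_2,\qquad R_k=\sum_{l\ge1}(1-p_k)p_k^{\,l-1}P_k^{\,l}. \tag{A.1}$$

Call $R_k$ a **turn** of side $k$. During a turn of side 1, $y$ is fixed, so revising several times has the same effect as revising once. The turn therefore draws a set $U$, independently of the profile, and gives each $i\in U$ an independent action with mean $s_i(y)$. Summing a geometric series shows that $\Pr(i\in U)=q_i$.

Let $g$ be biaffine, and put $\chi_i=(x_i-s_i)\partial_ig$. Both $\partial_ig$ and $g-\sum_i\chi_i$ depend on $y$ alone. Writing $\nu(\cdot)$ for expectation under $\nu$, we obtain from (A.1)
$$\mu_1(\chi_i)=(1-q_i)\mu_2(\chi_i),\qquad\mu_2(g)-\mu_1(g)=\sum_iq_i\,\mu_2(\chi_i).$$
The first equality implies $\mu(\chi_i)=(1-\pi_1q_i)\mu_2(\chi_i)$. Hence
$$\mu_2(g)-\mu_1(g)=\sum_i\frac{q_i}{1-\pi_1q_i}\,\mu(\chi_i).$$
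Exchanging the sides gives the corresponding expression for $\mu_1(g)-\mu_2(g)$. The two expressions sum to zero, which is (2). ∎

### A.2 Proof of Lemma 1

By (A.1), $x$ has the same distribution under $\mu_1$, $\mu_2$, and $\mu$. We may therefore compute the variance for a stationary chain that alternates turns and ends with a turn of side 1. Let $\bar q=\max_aq_a$. Let $V_t(z)$ be the expected final value of $u^\top x$, given that side 1 has just produced $z$ and that $t$ more turns of each side remain.

*Step 1: a recent action has a predictable effect.* Start two copies of the chain from profiles that differ only at $i$. Couple them by using the same sets $U$ and the same uniform random numbers. Let $D$ be the vector of the probabilities that the copies disagree at each agent. After a turn, this vector is at most $(I+\bar q\Gamma)D$, entry by entry.

Thus the final probability of disagreement at an agent $i'\ne i$ is at most the $(i',i)$ entry of
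$$G_t=(I+\bar q\Gamma)^{2t}-I .$$
Agent $i$ himself revises with probability at most $t\bar q$. So, at every profile,
$$|\partial_iV_t-u_i|\le e_i:=2t\bar q|u_i|+\sum_{i'}(G_t)_{i'i}|u_{i'}|.$$
If $t\le t_0:=1/(8\bar q(1+L))$, then
$$\|e\|\le\big(2t\bar q+\exp(2t\bar qL)-1\big)\|u\|\le\big(\exp(1/4)-1\big)\|u\|.$$
By the triangle inequality, it follows that $\sum_i(|u_i|-e_i)_+^2\ge\frac12\|u\|^2$.

*Step 2: recent turns contribute variance.* Consider the turn of side 1 after which $t\le t_0$ turns of each side remain. Condition on the profile before this turn and on $U$. The new actions are independent, and the covariance of $V_t$ with $x_i$, for $i\in U$, is $s_i(1-s_i)$ times the mean of $\partial_iV_t$. By Bessel's inequality, the conditional variance of $V_t$ is at least
$$\kappa\sum_{i\in U}(|u_i|-e_i)_+^2 .$$
The expectation of this bound over $U$ is at least $\kappa\bar q\|u\|^2/(2\rho)$.

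By the law of total variance, the contributions of different turns add up. There are at least $t_0$ integers in $[0,t_0]$. Multiplying the two bounds proves the lemma. ∎

### A.3 Proof of Proposition 2

*Step 1: optimization error.* Fix the data. Let $\tilde\theta$ maximize $\hat{\mathcal L}$ on $\Theta$, and put $\gamma=\hat{\mathcal L}(\tilde\theta)-\hat{\mathcal L}(\hat\theta)\ge0$. The CD direction $v_k$ at iteration $k$ satisfies $\|v_k\|^2\le d$. Its conditional mean is
$$\tfrac12\,\hat{\mathbb E}\sum_a\omega_a\big(z_a-F_a(h_a^{\theta^{[k]}})\big)\partial_a\phi=\tfrac12\nabla\hat{\mathcal L}(\theta^{[k]}).$$

We follow Zinkevich (2003). Since projection does not increase distances,
$$v_k^\top(\tilde\theta-\theta^{[k]})\le\frac{\sqrt k}2\Big(\|\theta^{[k]}-\tilde\theta\|^2-\|\theta^{[k+1]}-\tilde\theta\|^2\Big)+\frac d{2\sqrt k}.$$
The sum of the right-hand sides over $k\le K$ is at most $(\frac12\operatorname{diam}(\Theta)^2+d)\sqrt K$. Taking expectations and using concavity gives
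$$\mathbb E\gamma\le\frac{\operatorname{diam}(\Theta)^2+2d}{\sqrt K}. \tag{A.2}$$

*Step 2: a basic inequality.* Let $\hat Q$ be the sample analogue of $Q$. Let $c_0>0$ be the minimum of $\omega_af_a(h_a^\vartheta(z))$ over $a$, $z$, and $\vartheta\in\Theta$. On $\Theta$, the second derivative of $\hat{\mathcal L}$ in a direction $\Delta$ is at most $-c_0\hat Q(\Delta)$. Since $\hat{\mathcal L}(\hat\theta)\ge\hat{\mathcal L}(\theta)-\gamma$, the error $\Delta=\hat\theta-\theta$ satisfies
$$\tfrac12c_0\hat Q(\Delta)\le\nabla\hat{\mathcal L}(\theta)^\top\Delta+\gamma. \tag{A.3}$$
The same inequality holds for $\tilde\theta-\theta$ with $\gamma=0$.

*Step 3: limits.* By Proposition 1, $\nabla\hat{\mathcal L}(\theta)$ is an average of bounded i.i.d. vectors with mean zero and variance $V$. Since $\mu$ has full support, $Q$ and $H$ are positive definite. Also, $\hat Q\to Q$ in probability. Hence (A.3) gives $\tilde\theta-\theta=O_p(T^{-1/2})$, and $\tilde\theta$ is interior with probability tending to one.

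Expanding its first-order condition and using the continuity of the densities gives
$$\sqrt T(\tilde\theta-\theta)=H^{-1}\sqrt T\,\nabla\hat{\mathcal L}(\theta)+o_p(1).$$
The right-hand side has the stated normal limit. Finally, concavity and the optimality of $\tilde\theta$ give $\frac12c_0\hat Q(\hat\theta-\tilde\theta)\le\gamma$. By (A.2), $\gamma=O_p(T^{-3/2})$. So $\hat\theta-\tilde\theta=o_p(T^{-1/2})$. ∎

### A.4 Proof of Proposition 3

Below, $c$ and $C$ denote positive constants that depend only on $(B,\kappa,\rho)$. Every gain from joining lies in $[-B,B]$, so $c_0\ge\kappa/\rho$. The row and column sums of $\Gamma$ are at most $B/\kappa$, so Lemma 1 applies with $L=B/\kappa$.

For a direction $\Delta$, let $\Delta_W$ be its matrix part, and let $\beta_a$ be the mean of $h_a^\Delta$ under $\mu$. Lemma 1 gives
$$Q(\Delta)\ge\|\beta\|^2+c\|\Delta_W\|_F^2. \tag{A.4}$$
It therefore suffices to bound $\mathbb EQ(\Delta)$ at $\Delta=\hat\theta-\theta$. Since $\operatorname{diam}(\Theta)^2\le4B^2n$ and $n\le2n_1n_2$, inequality (A.2) gives
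$$\mathbb E\gamma\le C\min\big\{n/\sqrt T,\ n_1n_2/T\big\}. \tag{A.5}$$

*The first bound.* Each agent's part of $\Delta$ has $\ell_1$ norm at most $2B$. Hence
$$|\nabla\hat{\mathcal L}(\theta)^\top\Delta|\le2Bn\|\nabla\hat{\mathcal L}(\theta)\|_\infty,$$
$$|\hat Q(\Delta)-Q(\Delta)|\le4B^2n\max_{a,a'}\big|(\hat{\mathbb E}-\mathbb E)z_az_{a'}\big|.$$
Each maximum is over $O(n^2)$ averages of bounded, centered i.i.d. variables. By Hoeffding's inequality, each has expectation at most $C\sqrt{\log n/T}$. Now apply (A.3) and (A.5).

*The second bound.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $\zeta(1),\dots,\zeta(T)$ are i.i.d. in $\mathbb R^k$, with $\mathbb E\zeta\zeta^\top=I$ and $\|\zeta\|^2\le R$, then $\hat{\mathbb E}\zeta\zeta^\top\succeq\frac12I$ except with probability at most $ke^{-T/(8R)}$.

Let $\tilde z=z-\mathbb Ez$. Apply the inequality to the vectors $(1,\tilde x)$ and $(1,\tilde y)$, each transformed to have identity second moment. By Lemma 1, we may take $R=Cn$. Thus $\hat Q\ge\frac12Q$ on an event $\mathcal E$ whose complement has probability at most $2ne^{-cT/n}$.

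Next, write
$$\nabla\hat{\mathcal L}(\theta)^\top\Delta=\sum_a\beta_aS_a+\sum_{i,j}(\Delta_W)_{ij}S_{ij},$$
where
$$S_a=\hat{\mathbb E}\,\omega_a(z_a-s_a),\qquad S_{ij}=\hat{\mathbb E}\big[\omega_i(x_i-s_i)\tilde y_j+\omega_j(y_j-s_j)\tilde x_i\big].$$
These averages have mean zero, by Proposition 1 with $g=z_a$ and $g=\tilde x_i\tilde y_j$. Their summands are bounded by 2, so $\mathbb E\|S\|^2\le4d/T$.

On $\mathcal E$, inequalities (A.3) and (A.4) give $Q(\Delta)\le C\|S\|\sqrt{Q(\Delta)}+C\gamma$. Hence $Q(\Delta)\le C(\|S\|^2+\gamma)$ there. Off $\mathcal E$, we have $Q(\Delta)\le4B^2n$. Therefore
$$\mathbb EQ(\Delta)\le C\frac{n_1n_2}T+Cn^2e^{-cT/n}.$$
When $T$ exceeds a large enough multiple of $n\log n$, the last term is at most $Cn/T$, which is at most $2Cn_1n_2/T$. ∎

### A.5 Proof of Proposition 4

*Step 1: a rank condition.* For a perturbation $\delta=(\delta_i(y),\delta_j(x))\in\mathbb R^N$, define
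$$M_\mu\delta(z)=\sum_a(2z_a-1)\,\mu_{-a}(z_{-a})\,\delta_a(z).$$
By (5), the table $s+\delta$ has the equilibrium $\mu$ if and only if $M_\mu\delta=0$. Since $(0,1)^N$ is open, $s$ is identified if and only if $M_\mu$ is injective.

The entries of $M_\mu\delta$ sum to zero, so injectivity requires $N\le2^n-1$. At the sizes $(1,1)$, $(1,2)$, and $(2,2)$, we have $N=2^n$. This proves the negative part of (i).

The equilibrium is a rational function of $s$. On a connected analytic family of tables, $\det(M_\mu^\top M_\mu)$ is therefore analytic. If it is nonzero at one member, it is nonzero almost everywhere. So the positive parts of (i) and (ii) need just one identified example at each size.

*Step 2: the rank condition in a logit market.* In a logit market, $s_a=\mu(z_a=1\mid z_{-a})$. Hence
$$\frac{(2z_a-1)\mu_{-a}(z_{-a})}{\mu(z)}=\frac{z_a-s_a}{s_a(1-s_a)}. \tag{A.6}$$
Put $u_a=\delta_a/(s_a(1-s_a))$. Then $M_\mu\delta=0$ reads
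$$\sum_i(x_i-s_i(y))\,u_i(y)=-\sum_j(y_j-s_j(x))\,u_j(x).$$
The left-hand side is affine in $x$, and the right-hand side is affine in $y$. Their common value $g$ is therefore biaffine. With $\bar x(y)=(s_i(y))_i$ and $\bar y(x)=(s_j(x))_j$, it satisfies
$$g(\bar x(y),y)=0\ \text{ for all }y,\qquad g(x,\bar y(x))=0\ \text{ for all }x. \tag{A.7}$$
Conversely, a biaffine solution of (A.7) arises from exactly one element of the kernel, given by $u_i=\partial_ig$ and $u_j=-\partial_jg$. So a logit market is identified if and only if (A.7) forces $g=0$.

The two expressions in (A.7) are $\mathbb E[g\mid y]$ and $\mathbb E[g\mid x]$, which have the same mean. Thus (A.7) imposes at most $2^{n_1}+2^{n_2}-1$ independent conditions on $(n_1+1)(n_2+1)$ coefficients. At size $(2,3)$ these numbers are 11 and 12. At size $(3,3)$ they are 15 and 16. Together with Step 1, this proves the negative part of (ii).

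*Step 3: three identified logit markets.* Take parameters at which no gain from joining is zero, and multiply them by a factor tending to infinity. Then $\bar x$ and $\bar y$ converge to the exact best responses. Injectivity is an open condition, so it suffices to show that (A.7) forces $g=0$ in the limit.

Write $|y|=\sum_jy_j$, and let $e_j$ denote a unit vector. We use repeatedly that an affine function is zero if it vanishes at a vertex of the cube and at all of that vertex's neighbors.

*Size $(1,3)$.* Let the side-1 agent's gain be $|y|-\frac32$, and let each $b_j=-2$. Then $g(0,\cdot)$ vanishes where $|y|\le1$, and $g(1,\cdot)$ vanishes where $|y|\ge2$. So $g=0$.

*Size $(2,4)$.* Let the side-1 gains be $\frac32-|y|$ and $|y|-\frac52$. Let each $b_j=-2$, so that $\bar y\equiv0$. Then $g((1,0),\cdot)$ vanishes where $|y|\le1$, and $g((0,1),\cdot)$ vanishes where $|y|\ge3$. Also, $g((0,0),\cdot)$ vanishes where $|y|=2$ and at $y=0$, and these points affinely span $\mathbb R^4$. All three functions are zero, so $g=0$.

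*Size $(3,4)$.* Write $y=(y_*,y')$ with $y'=(y_1,y_2,y_3)$, and read the subscripts $1,2,3$ cyclically. Let agent $i$'s gain be
$$y_*+2y_i+y_{i-1}-\tfrac52 .$$
On side 2, let $b_*=-\frac32$, and let the other standalone benefits be $-4$. Agent $*$ then joins if and only if $|x|\ge2$, and the other side-2 agents stay out. As at size $(1,3)$, it follows that $g$ vanishes whenever $y'=0$. Thus $g=\sum_{j=1}^3y_jg_j(x)$, with each $g_j$ affine.

The first half of (A.7) gives the following conclusions for every $j$. Each row uses the rows above it.

| $y'$ | $y_*$ | $\bar x(y)$ | Conclusion |
|---|---|---|---|
| $e_j$ | 0 | $0$ | $g_j(0)=0$ |
| $e_j$ | 1 | $e_j$ | $g_j(e_j)=0$ |
| $e_j+e_{j+1}$ | 0 | $e_{j+1}$ | $g_j(e_{j+1})=0$ |
| $e_j+e_{j+1}$ | 1 | $e_j+e_{j+1}$ | $g_{j+1}(e_j)=0$ |

Every $g_j$ vanishes at $0$ and at all three unit vectors. So $g=0$.

*Step 4: adding an agent.* For a general table, put $\xi_j(x,y)=(2y_j-1)\mu_{-j}(z_{-j})/\mu(z)$. Call the market **extendable on side 1** if
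$$\sum_j\xi_j(x,y)\,\delta'_j(x)$$
is independent of $x$ only when $\delta'=0$. This is again a rank condition. If it holds at one member of a connected analytic family, it holds at almost every member.

Add to side 1 an agent $o$ who joins with probability $\frac12$ and affects nobody. The new equilibrium is $\mu^+=\mu\otimes(\frac12,\frac12)$, and a logit market remains a logit market. Let $\epsilon=2x_o-1$, and write side 2's perturbations as $\delta_j(x)+\epsilon\delta'_j(x)$. The image of the enlarged perturbation under $2M_{\mu^+}$ is
$$M_\mu\delta+\epsilon\,\mu\cdot\Big(2\delta_o(y)+\sum_j\xi_j\delta'_j\Big).$$
If this vanishes for both values of $\epsilon$, both terms vanish. Hence the enlarged market is identified whenever the original market is identified and extendable on side 1.

In a logit market, (A.6) turns the sum into $\sum_j(y_j-s_j(x))u_j(x)$. This is independent of $x$ only if each $u_j$ is constant and $\sum_ju_js_j(x)$ is constant. The market is therefore extendable if the constant function and the $n_2$ functions $s_j$ are linearly independent. When $n_2<2^{n_1}$, we can arrange this by letting the $s_j$ approach the indicators of distinct vertices, which are threshold functions.

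Two properties that hold almost everywhere hold together somewhere. So, both among logit markets and among all tables, an identified example at size $(n_1,n_2)$ yields one at size $(n_1+1,n_2)$ if $n_2<2^{n_1}$. The same is true with the sides exchanged. In particular, the following moves are available:
$$(k,l)\to(k,l+1)\ \text{ for }k\le l,\qquad(k,k+1)\to(k+1,k+1)\ \text{ for }k\ge2. \tag{A.8}$$
From the three sizes in Step 3, these moves reach every $(k,l)$ with $k\le l$ and $l\ge4$. This proves (ii). It also proves (i) except at the sizes $(2,3)$ and $(3,3)$.

*Step 5: the last two sizes.* By (A.8), it suffices to treat $(2,3)$. By Steps 3 and 4, it suffices to find one table of size $(1,3)$ that is extendable on side 1.

Let the side-1 agent toss a fair coin, and let each side-2 agent copy him: $s_j(x)=x$. This table lies on the boundary of $(0,1)^N$, but its chain is irreducible. If it is extendable, then so are nearby interior tables.

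Its equilibrium has $\mu(1,y)=\mu(0,\mathbf 1-y)\propto m_{|y|}$, where
$$(m_0,m_1,m_2,m_3)=(5,3,5,35).$$
Indeed, these numbers solve the balance equations $(\frac72-k)m_k=\frac12m_{3-k}+km_{k-1}$ for $k=0,\dots,3$. Consequently, $\xi_j(0,y)=-\xi_j(1,\mathbf 1-y)$, and $\xi_j(1,y)/8$ takes these values:

| Side-2 agents present | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $y_j=1$ | | $1/3$ | $1/5$ | $1/7$ |
| $y_j=0$ | $-1/5$ | $-1/3$ | $-1$ | |

Suppose that $\sum_j\alpha_j\xi_j(1,y)=\sum_j\beta_j\xi_j(0,y)$ for all $y$. The profiles $y=0$ and $y=\mathbf 1$ give
$$\tfrac15\sum_j\alpha_j=\tfrac17\sum_j\beta_j,\qquad\tfrac17\sum_j\alpha_j=\tfrac15\sum_j\beta_j .$$
So both sums are zero. The profiles $y=e_j$ and $y=\mathbf 1-e_j$ then give $\frac23\alpha_j=\frac65\beta_j$ and $\frac65\alpha_j=\frac23\beta_j$. Hence $\alpha=\beta=0$, and the table is extendable. ∎

### A.6 Proof of Proposition 5

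With probability tending to one, every profile is observed. We work on this event. Put
$$\lambda=T^{-1/2},\qquad\hat A=M_{\hat\mu}/n,\qquad e=\hat\mu-\hat\mu P_s .$$
Since $\mu P_s=\mu$, we have $e=O_p(T^{-1/2})$.

Let $\hat p$ be the table of each agent's sample participation frequency given the other side's profile. Let $\hat D$ be the diagonal matrix of the sample frequencies of these conditioning profiles. It converges to a positive definite matrix. Up to a constant, the objective in (6) is
$$\|e-\hat A(s'-s)\|^2+\lambda\|\hat D^{1/2}(s'-\hat p)\|^2 .$$
With $Z=\hat A\hat D^{-1/2}$, its minimizer satisfies
$$\hat D^{1/2}(\hat s-s)=(Z^\top Z+\lambda I)^{-1}Z^\top e+\lambda(Z^\top Z+\lambda I)^{-1}\hat D^{1/2}(\hat p-s). \tag{A.9}$$

The matrix $Z$ is within $O_p(T^{-1/2})$ of its population value. So each singular value $\sigma$ of $Z$ either converges to a positive number or is $O_p(T^{-1/2})$. In both cases, $\sigma/(\sigma^2+\lambda)=O_p(1)$. The first term in (A.9) is therefore $O_p(T^{-1/2})$.

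If $s$ is identified, then $Z^\top Z$ has an invertible limit, and the second term is $O_p(\lambda)$. In a logit market, $s_a$ is the conditional mean of $z_a$ given the other side, so $\hat p-s=O_p(T^{-1/2})$. Since $\lambda(Z^\top Z+\lambda I)^{-1}$ has norm at most one, the second term is again $O_p(T^{-1/2})$. ∎

### A.7 Proof of Proposition 6

By adjusting $C$, we may assume that $k$ is large. Lueker (1998) shows that there are absolute constants $c_1,C_1>0$ with the following property. For $l$ independent uniform variables on $[-1,1]$, with probability at least $1-C_1e^{-c_1l}$, every point of $[-\frac12,\frac12]$ is within $C_1e^{-c_1l}$ of a subset sum.

Apply this result to twelve nearly equal groups that partition the coordinates, and merge the groups, four at a time, into three blocks. Then, for some $\eta\le Ce^{-ck}$ and with probability at least $1-Ce^{-ck}$, each block has a subset sum in every closed subinterval of $[0,2]$ of length $\eta$. Assume this event.

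Equal rankings mean that $w^\top v$ and $w'^\top v$ have the same sign for all $v\in\{-1,0,1\}^k$. Let $\mathcal V$ be the set of such $v$ supported in a single block, and call $w^\top v$ the value of $v$. If $v,v',v''\in\mathcal V$ lie in distinct blocks, then $w$ and $w'$ agree on how $v$ compares with $v'$ and with $v'+v''$. Define the nondecreasing functions
$$\psi^+(t)=\max\{w'^\top v:v\in\mathcal V,\ w^\top v\le t\},\qquad\psi^-(t)=\min\{w'^\top v:v\in\mathcal V,\ w^\top v\ge t\}.$$

Put $\tau=\sqrt\eta$ and $\beta=\psi^+(\tau)>0$. For $\eta\le t\le\frac32$, we claim that
$$\psi^+(t+\tau-2\eta)\le\psi^+(t)+\beta,$$
$$\psi^-(t+\tau+3\eta)\ge\psi^-(t)+\psi^-(\tau+\eta),$$
$$\psi^-(\tau+\eta)\ge\beta .$$
For the first inequality, compare the maximizing $v$ with the sum of two vectors from the other two blocks, with values in $[t-\eta,t]$ and $[\tau-\eta,\tau]$. For the second, use values in $[t,t+\eta]$ and $[\tau+\eta,\tau+2\eta]$. For the third, compare both optimizers with a vector from a block that contains neither, with a value in $[\tau,\tau+\eta]$.

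By induction on $l\ge1$, as long as the arguments stay below $\frac32$,
$$\psi^+\big(l(\tau-2\eta)\big)\le l\beta,\qquad\psi^-\big(l(\tau+3\eta)\big)\ge l\beta .$$
Now take $v=\operatorname{sign}(w_j)e_j$. The numbers $w_j$ and $w'_j$ have the same sign, and
$$\Big\lfloor\frac{|w_j|}{\tau+3\eta}\Big\rfloor\le\frac{|w'_j|}\beta\le\Big\lceil\frac{|w_j|}{\tau-2\eta}\Big\rceil .$$
Hence $|(\tau/\beta)w'_j-w_j|=O(\tau+\eta/\tau)=O(\sqrt\eta)$, uniformly in $j$. ∎
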